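# Optimal Generalization Bounds for Portfolio Selection with Arbitrary Side Information

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

An expected utility investor holds $n$ independent observations of a return and of $p$ features, and is compared with the best linear investment policy. Returns are bounded and satisfy a uniform no-arbitrage condition. The utility is smooth, strictly risk averse and sublinear. Nothing is assumed about the distribution of the features or the norm of the optimal policy. We show that one concave program, followed by a position limit, loses $O(p/n)$ in expected certainty equivalent, which is optimal. At confidence $1-\delta$, and for efficiently computable utilities, the rate $O(p\ln(1/\delta)/n)$ is attained in polynomial time. The optimal rate $(p+\ln(1/\delta))/n$ is attained in polynomial time when the disutility of losses grows at least exponentially. For every other utility in our class, including all the Lipschitz ones, no polynomial-time rule attains it, provided that the noisy $k$-XOR problem is hard.

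**KEYWORDS**

Portfolio optimization; Generalization bound; Utility maximization; Computational hardness

## 1. Introduction

Brandt et al. (2009) proposed to make an investment a linear function of market features and to choose its coefficients by maximizing sample utility. Bazier-Matte and Delage (2020) gave finite sample guarantees for a regularized version of this method. For a Lipschitz utility, a ridge parameter $\lambda$ and features of norm $O(\sqrt p)$, they bound the loss in certainty equivalent by a multiple of $\lambda\|q^\star\|^2+p/(\lambda\sqrt n)$, where $q^\star$ is the optimal policy.

This bound does not settle how much side information an investor can use. It vanishes only if $p=o(\sqrt n)$, and it depends on the unknown $\|q^\star\|$. It also requires bounded features, which those authors enforced in their experiments by clipping. We determine what can be guaranteed when the side information is arbitrary. Under the assumptions on returns and utility given in Section 2, we make four contributions.

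1. We prove a deterministic leave-one-out inequality for a modified empirical utility problem. Its error is $O(p)$ on every data set.
2. We deduce that the expected loss in certainty equivalent is $O(p/n)$, uniformly over feature distributions, and that this rate is optimal.
3. We give polynomial-time rules, for efficiently computable utilities, that lose $O(p\ln(1/\delta)/n)$ with probability $1-\delta$. If the disutility of losses grows at least exponentially, the loss is $O((p+\ln(1/\delta))/n)$, which is optimal.
4. We show that this growth condition is necessary for polynomial-time rules, assuming the hardness of noisy $k$-XOR.

The last two results reverse the usual roles of the utilities. Lipschitz utilities are the convenient ones in stability arguments, while the exponential utility is awkward. Here the exponential utility marks the point at which optimal confidence becomes computationally feasible.

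Rates of order $p/n$ are known for exp-concave losses on bounded domains (Koren and Levy 2015; Mehta 2017). Fast rates are also known under small-ball conditions on the features (Mendelson 2018). The closest results without conditions on the features concern the squared loss. Forster and Warmuth (2002) obtained $O(p/n)$ in expectation. Mourtada et al. (2021) obtained the same rate for truncated least squares, and showed that these estimators can nevertheless fail with constant probability. Their high-confidence alternative has an extra logarithmic factor and is not computationally efficient. Qian et al. (2024) gave norm-free bounds for the logistic loss, also with logarithmic factors. We are not aware of an earlier logarithm-free bound of this kind for general utilities, or of a computational threshold determined by the utility.

Several of our tools are borrowed. The use of leverage scores follows the work on least squares above, and the linearization of large losses goes back to Huber (1964). Aden-Ali et al. (2023) combined a forward and a backward martingale to turn leave-one-out bounds into high-confidence bounds in realizable problems. Quadratic terms cancel martingale fluctuations in van der Hoeven et al. (2023), and Mehta (2017) boosts confidence by sample splitting. The encoding of XOR equations by monomial features is due to Daniely (2016).

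Section 2 presents the model and the rule. Sections 3 and 4 give the out-of-sample and suboptimality bounds. Section 5 treats the high-dimensional regime and the computational threshold, Section 6 treats several assets, and Section 7 concludes. The proofs are in the appendix.

## 2. Model and Assumptions

There is a risky asset with return $R$, a risk-free asset with return zero, and side information $X\in\mathbb R^p$. A market is a joint law of $(X,R)$, and the investor observes $n$ independent draws from it. We write $Z=RX$, so that the linear policy $q$ has return $q^TZ$.

**Assumption 1.** *$|R|\le1$ almost surely.*

**Assumption 2.** *For a known $\varrho\in(0,1/4]$, almost surely $\mathbb P(R\ge\varrho\mid X)\ge\varrho$ and $\mathbb P(R\le-\varrho\mid X)\ge\varrho$.*

**Assumption 3.** *The utility $u:\mathbb R\to\mathbb R$ is twice continuously differentiable, with $u(0)=0$, $u'(0)=1$, $u'>0$, $u''<0$, and $u'(y)\to0$ as $y\to\infty$.*

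Assumption 2 is a uniform version of the absence of general arbitrage in Bazier-Matte and Delage (2020). Assumption 3 covers $1-e^{-y}$ as well as Lipschitz utilities such as $2\ln(2/(1+e^{-y}))$. We do not assume that the best policy among all functions of $X$ is linear. Constants denoted by $C$ depend only on $u$ and $\varrho$.

For a policy $\pi:\mathbb R^p\to\mathbb R$, let
$$U(\pi)=\mathbb E\big[\mathbb E[u(R\pi(X))\mid X]\big],\qquad \mathrm{CE}(\pi)=u^{-1}(U(\pi)).$$
Let $U^\star$ and $\mathrm{CE}^\star$ be the suprema of these quantities over linear policies.

Fix a rational $M\ge1$ such that $u(a)\le\varrho^2a$ for all $a\ge M$. Since $u(y)\le y$, every position $a$ satisfies
$$\mathbb E[u(aR)\mid X]\le u(|a|)-\varrho^2|a|. \tag{1}$$
Thus a position with $|a|>M$ is never better than cash, and $0\le\mathrm{CE}^\star\le M$. We write $[a]_M=a\,\mathbf 1\{|a|\le M\}$, and
$$g=\max_{0\le a\le1}\tfrac14\big(3u(a)+u(-a)\big)\in(0,\tfrac12].$$

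**Example.** A rule that must return a linear policy has no uniform guarantee. Let $X=1$, and let $R=\pm1$ have mean $1/2$. Then $\mathrm{CE}^\star\ge g$, so every $q$ with $|q|\le g$ loses at least $g/2$. Now let $X$ instead equal $H$ with probability $1/(2n)$, independently of $R$. With probability at least $1/2$, this value does not occur in the sample. By (1), the certainty equivalents of all $q$ with $|q|\ge g$ tend to $-\infty$ as $H\to\infty$. So the rule fails with constant probability in one of the two markets.

**Example.** The uniformity in Assumption 2 cannot be dropped. In the two markets above, replace $(X,R)$ by $(1,RX/H)$. Both new markets are free of arbitrage, and every policy is now linear. Hence every rule fails with constant probability in one of them.

Our rule is trained on a modified utility. Set $\beta=\frac12(u'(-M-1)-u'(-M))>0$, and choose a rational $K$ with
$$K\ge 2(M+1)/\varrho,\qquad u'(K)\le\beta\varrho^2/4 .$$
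Let $v$ be the continuous function that equals $u$ on $[-M,K]$, is constant on $[K,\infty)$, and satisfies
$$v'(y)=\tfrac12u'(-M)+\tfrac12u'\big(\max\{y,-K-1\}\big)\qquad(y\le-M).$$
Thus $v$ caps very large gains and softens large losses. It is concave and nondecreasing, and it is Lipschitz with constant $L=u'(-K-1)$.

Given data $z_1,\dots,z_N$ and $\lambda\ge0$, consider
$$\underset{q\in\mathbb R^p}{\text{maximize}}\quad\sum_{i=1}^Nv(q^Tz_i)-\lambda\|q\|^2. \tag{2}$$
When $\lambda=0$ we take the maximizer of least norm. Let $\hat q_t$ solve (2) with $\lambda=0$ on the first $t$ observations. The proposed policy is
$$\hat\pi_t(x)=[\hat q_t^Tx]_M .$$

## 3. Out-of-sample performance bounds

Our first result makes no assumption on the data. It measures performance by the floored utility $\bar v(y)=v(\max\{y,-K\})$. Let
$$\alpha=\min\Big\{u'(K),\ \tfrac12\min_{[-K-1,K]}(-u'')\Big\},\qquad C_1=2KL\big(2+4L^2/\alpha^2\big).$$

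**Theorem 1.** *Let $u$ satisfy Assumption 3, let $\lambda\ge0$, and let $z_1,\dots,z_N\in\mathbb R^p$ be arbitrary. Let $\hat q$ solve (2), and let $\hat q_{-i}$ solve it with $z_i$ removed. Then*
$$\sum_{i=1}^N\big|\bar v(\hat q^Tz_i)-\bar v(\hat q_{-i}^Tz_i)\big|\le C_1p. \tag{3}$$
*Consequently, for independent draws from any distribution,*
$$\mathbb E\,\bar v(\hat q_n^TZ_{n+1})\ \ge\ \mathbb E\max_q\frac1{n+1}\sum_{i=1}^{n+1}v(q^TZ_i)-\frac{C_1p}{n+1}. \tag{4}$$

The cap is what makes the proof work. With at most $p$ exceptions, each observation has marginal utility either zero or at least $\alpha$. Removing an observation of the first kind changes nothing. The effect of removing one of the second kind is bounded by a leverage score, and these scores sum to at most $p$.

## 4. Suboptimality performance bounds

Assumption 2 lets us return to the true utility. The softened losses compensate for the cap, and the position limit does at least as well as the floor.

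**Theorem 2.** *Under Assumptions 1–3, for every distribution of $X$,*
$$\mathbb E\,U(\hat\pi_n)\ge U^\star-\frac{C_1p}{n+1},\qquad \mathbb E\,\mathrm{CE}(\hat\pi_n)\ge\mathrm{CE}^\star-\frac{C_1p}{u'(M)(n+1)}.$$

A nonlinear policy can outperform all linear ones. The shortfall can therefore be negative, and Markov's inequality does not turn Theorem 2 into a confidence statement. Our confidence bounds depend on the following growth condition:
$$\liminf_{y\to\infty}\frac{\ln(-u(-y))}{y}>0. \tag{E}$$
It holds for the exponential utility and fails for every Lipschitz utility.

Put $\kappa=2L/\beta$, $\epsilon=1/(4\kappa+2)$ and $n_0=\lceil\epsilon n\rceil$. Let $\bar\pi_n$ be the average of the $n_0$ policies $\hat\pi_{n-n_0},\dots,\hat\pi_{n-1}$.

**Theorem 3.** *Let Assumptions 1–3 hold and let $\delta\in(0,1/2)$.*

*(a) There is a rule whose output $\tilde\pi$ satisfies, for every distribution of $X$ and with probability at least $1-\delta$,*
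$$\mathrm{CE}(\tilde\pi)\ge\mathrm{CE}^\star-C\,\frac{p\ln(1/\delta)}n .$$

*(b) If (E) holds, then for every distribution of $X$ and with probability at least $1-\delta$,*
$$\mathrm{CE}(\bar\pi_n)\ge\mathrm{CE}^\star-C\,\frac{p+\ln(1/\delta)}n .$$

Each rule solves at most $n$ instances of (2). Call $u$ *efficiently computable* if $u$ and $u'$ can be evaluated on compact intervals in time polynomial in the number of digits requested. For such utilities, and for rational data of known maximal bit length $B$, the rules can be implemented in time polynomial in $n$, $p$ and $B$. This adds only $C/n$ to the bounds (Appendix 8.4).

The rates in Theorems 2 and 3(b) cannot be improved.

**Theorem 4.** *Under Assumption 3 there is $c>0$ with the following property. For all $n$, $p$, $\delta\le1/16$ and every rule, some market satisfying Assumptions 1 and 2 makes the expected loss in certainty equivalent at least $c\min\{1,p/n\}$. Some such market also makes the loss at least $c\min\{1,(p+\ln(1/\delta))/n\}$ with probability greater than $\delta$.*

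## 5. Big data and the cost of confidence

Theorems 2 and 4 show that uniform consistency is possible exactly when $p=o(n)$. The positive half extends to nonsmooth utilities.

**Corollary 1.** *Let $u$ be concave, strictly increasing and Lipschitz, with $u(0)=0$, $u'(0+)=1$ and $u(y)=o(y)$ as $y\to\infty$. If $p=o(n)$, some rule has expected loss in certainty equivalent at most $o(1)$, uniformly over markets satisfying Assumptions 1 and 2.*

We now ask whether (E) is needed in Theorem 3(b). The following heuristic suggests that it is. A good linear policy may lose $y$ in a scenario of probability about $1/|u(-y)|$. Each occurrence of that scenario in the sample costs roughly $\ln|u(-y)|$ in log-probability. Any concave training objective, however, charges the policy an amount of order at least $y$ for it. Condition (E) says that the first quantity controls the second.

We prove that no efficient algorithm avoids this obstacle, under a standard hypothesis. A *noisy $k$-XOR sample* consists of $k$ distinct, uniformly chosen indices $i_1,\dots,i_k\in\{1,\dots,N\}$ and a sign $Y$. In the planted case, $Y=\zeta_{i_1}\cdots\zeta_{i_k}$ for a hidden uniform $\zeta\in\{\pm1\}^N$, and this sign is flipped with probability $1/4$. In the null case, $Y$ is an independent fair sign.

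**Assumption 4.** *There is $c_*>0$ such that, for infinitely many $k$, no randomized polynomial-time algorithm distinguishes the two cases from $N^{c_*k}$ samples with error tending to zero as $N\to\infty$.*

This is a weak form of the sparse learning-parity-with-noise assumption (Feige 2002; Alekhnovich 2003). Known polynomial-time algorithms need about $N^{k/2}$ samples, and Feldman et al. (2018) prove corresponding lower bounds for statistical algorithms.

Below, a polynomial-time rule may be randomized. It may output any policy that can be evaluated in polynomial time.

**Theorem 5.** *Let Assumptions 3 and 4 hold, and suppose that (E) fails. Fix any integer $A\ge1$ and any $c>0$. There is no polynomial-time rule whose output $\pi$, for all large $p$ and $n=p^A$, satisfies*
$$\mathbb P\big(\mathrm{CE}(\pi)\ge\mathrm{CE}^\star-g/2\big)\ge1-e^{-cn} \tag{5}$$
*in every market satisfying Assumptions 1 and 2. This remains true for markets with $X\in\{-1,0,1\}^p$ and $R\in\{-1,1\}$.*

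The rate of Theorem 3(b) implies (5) with $A=2$ and $c$ small. We therefore obtain an exact threshold.

**Corollary 2.** *Let $u$ be efficiently computable and satisfy Assumption 3, and let Assumption 4 hold. A polynomial-time rule attains the rate $(p+\ln(1/\delta))/n$ over all markets satisfying Assumptions 1 and 2 if and only if $u$ satisfies (E).*

The obstacle in Theorem 5 is purely computational. The functions $(x,r)\mapsto u(r[q^Tx]_M)$ are uniformly bounded. They have pseudo-dimension $O(p)$, because each subgraph condition is a Boolean combination of three half-spaces in $q$. By the usual uniform deviation bound (van der Vaart and Wellner 1996, Chapters 2.6 and 2.14), exhaustive empirical maximization over this class loses at most $C\sqrt{(p+\ln(1/\delta))/n}$ with probability $1-\delta$. It therefore satisfies (5) with $A=2$ and $c$ small.

## 6. Extension to multiple risky assets

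Let $R\in\mathbb R^m$, and let $X$ be an $m\times p$ matrix. The policy $q$ holds the portfolio $Xq$ and has return $q^TZ$, where $Z=X^TR$. Replace Assumptions 1 and 2 by
$$\|R\|\le1,\qquad \mathbb P(a^TR\le-\varrho\|a\|\mid X)\ge\varrho\quad\text{for all }a\in\mathbb R^m .$$

Theorems 1–3 then hold with the same constants and proofs, reading $|a|$ as $\|a\|$ and $aR$ as $a^TR$. The number of assets affects these constants only through $\varrho$, which must decrease as $m$ grows.

## 7. Discussion

When both gains and losses remain uniformly possible given the side information, bounds on the features and on the optimal policy are unnecessary. The expected cost of learning is of order $p/n$. Under Assumption 4, whether the optimal confidence can also be reached efficiently depends only on the investor's attitude toward large losses.

Our constants can be large, and the rules require $\varrho$ to be known. When (E) fails, the best polynomial-time dependence on $\delta$ remains open: the product $p\ln(1/\delta)$ is attainable and the sum is not. Dependent observations and infinite-dimensional kernels are not covered.

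## 8. Appendix

Throughout, $F(q)=\sum_iv(q^Tz_i)$. We use the following consequences of the definitions:

- $v(y)\le\min\{y,K\}$, and $v$ is differentiable except at $K$;
- $v$ is $\alpha$-strongly concave on $[-K-1,K]$;
- the left derivative of $v$ lies in $[\alpha,L]$ on $(-\infty,K]$;
- $|\bar v(y)-\bar v(y')|\le2KL\min\{1,|y-y'|\}$.

### 8.1. Proof of Theorem 1

We first check that $F$ attains its maximum. The set of $y\in\mathbb R^N$ such that $y_i\le\min\{K,q^Tz_i\}$ for some $q$ and all $i$ is a polyhedron. On this set, $\sum_iv(y_i)$ has compact superlevel sets and the same supremum as $F$.

As $\lambda\downarrow0$, the solution of (2) converges to the least-norm maximizer of $F$. It therefore suffices to prove (3) for $\lambda>0$.

Let $y_i=\hat q^Tz_i$. By optimality, the polytope
$$\Big\{\gamma\in\mathbb R^N:\ \gamma_i\in\partial v(y_i)\ \text{for all }i,\quad\sum_i\gamma_iz_i=2\lambda\hat q\Big\}$$
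is nonempty. Let $\gamma$ be one of its extreme points. At most $p$ indices have $y_i=K$ and $0<\gamma_i<v'(K-)$. Otherwise the corresponding $z_i$ would be linearly dependent, and $\gamma$ could be moved in two opposite directions. These indices contribute at most $2KLp$ to (3).

If $\gamma_i=0$, then $\hat q$ also satisfies the optimality condition without $z_i$. Hence $\hat q_{-i}=\hat q$, and $i$ contributes nothing.

Every remaining index has $y_i\le K$ and $\gamma_i=v'(y_i-)\ge\alpha$. Fix such an $i$. Put $d=\hat q_{-i}-\hat q$ and $t_j=d^Tz_j$, and define
$$D_j(t)=v(y_j)+\gamma_jt-v(y_j+t).$$
Each $D_j$ is convex and nonnegative, and it vanishes at zero. Moving from $\hat q$ to $\hat q_{-i}$ changes the objective without $z_i$ by
$$-\gamma_it_i-\sum_{j\ne i}D_j(t_j)-\lambda\|d\|^2 .$$
This change is nonnegative, so
$$t_i\le0,\qquad\sum_{j\ne i}D_j(t_j)\le L|t_i|. \tag{6}$$
If $y_i\le-K$, then $i$ contributes nothing, since $\bar v$ is constant on $(-\infty,-K]$.

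Let $I$ be the set of remaining indices with $y_i>-K$. We claim that
$$D_j(t)\ge\tfrac\alpha2\min\{t^2,|t|\}\qquad(j\in I,\ t\in\mathbb R). \tag{7}$$
For $-1\le t\le0$, this is strong concavity. For $0<t\le1$, we have $D_j'(t)\ge\alpha t$ while $y_j+t<K$, and $D_j'(t)=\gamma_j\ge\alpha t$ once $y_j+t>K$. The case $|t|>1$ follows by convexity.

Fix $i\in I$ with $t_i\ne0$, and let $\tau_i=\min\{1,|t_i|\}$. Multiply $d$ by $\tau_i/|t_i|$. By convexity, (6) still holds, now with $|t_i|=\tau_i$.

By (6) and (7), $|t_j|\le2L/\alpha$ for $j\in I\setminus\{i\}$. For these $j$ we thus have $t_j^2\le(4L/\alpha^2)D_j(t_j)$, and so
$$\sum_{j\in I}t_j^2\le(1+4L^2/\alpha^2)\,\tau_i .$$

Let $\ell_j$, $j\in I$, be the diagonal entries of the orthogonal projector onto $\{(q^Tz_j)_{j\in I}:q\in\mathbb R^p\}$. They do not depend on $i$, and their sum is at most $p$. The Cauchy–Schwarz inequality gives $\tau_i^2\le\ell_i\sum_{j\in I}t_j^2$. Therefore
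$$\tau_i\le(1+4L^2/\alpha^2)\,\ell_i .$$
The indices in $I$ thus contribute at most $2KL(1+4L^2/\alpha^2)p$, which proves (3).

Inequality (4) follows from (3) with $N=n+1$, exchangeability, and $\bar v\ge v$. $\square$

### 8.2. Proof of Theorem 2 and Corollary 1

Let $h=\bar v-v\ge0$ and $s=(v-u)^+$. For $y\le-M$, the definition of $v$ gives
$$s(y)\ge\tfrac12\int_y^{-M}\big(u'(x)-u'(-M)\big)\,dx. \tag{8}$$
In particular, $s(y)\ge\beta|y|/2$ for $y\le-2(M+1)$. The function $h$ vanishes on $[-K,\infty)$ and satisfies $h(y)\le L|y|$. Hence
$$h\le\kappa s. \tag{9}$$

**Lemma 8.1.** *Almost surely, for every position $a$,*
$$\mathbb E[u([a]_MR)\mid X]\ \ge\ \mathbb E[\bar v(aR)\mid X]\ \ge\ \mathbb E[(u+h+s/2)(aR)\mid X].$$

*Proof.* If $|a|\le M$, the first inequality is an equality. Otherwise let $a'=\min\{|a|,K\}\ge M$. We always have $\bar v(aR)\le u(a')\le\varrho^2a'$. With conditional probability at least $\varrho$, we have $aR\le-\varrho|a|$, and then $\bar v(aR)\le-\varrho a'$. So the middle term is at most zero, as required.

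The second inequality is equivalent to
$$\mathbb E[(u-v)^+(aR)\mid X]\le\tfrac12\mathbb E[s(aR)\mid X].$$
The left side is zero if $|a|\le K$. If $|a|>K$, it is at most $u'(K)|a|\le\beta\varrho^2|a|/4$. In that case $\varrho|a|\ge2(M+1)$, so the right side is at least $\frac12\varrho\cdot\beta\varrho|a|/2$. $\square$

Fix $q$ with $U(q)>-\infty$. By (1), $\mathbb E|q^TX|<\infty$, so $u$, $v$, $h$ and $s$ are all integrable at $q^TZ$. The lemma gives
$$\mathbb E\,U(\hat\pi_n)\ge\mathbb E\,\bar v(\hat q_n^TZ_{n+1}),\qquad \mathbb E\,v(q^TZ)\ge U(q).$$
Together with (4), this proves the utility bound in Theorem 2.

Since $\mathrm{CE}^\star\le M$ and $u'\ge u'(M)$ on $(-\infty,M]$, a utility of at least $U^\star-\Omega$, with $\Omega\ge0$, has certainty equivalent at least $\mathrm{CE}^\star-\Omega/u'(M)$. Jensen's inequality for the convex function $u^{-1}$ completes the proof of Theorem 2.

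For Corollary 1, convolve $u$ with a centered Gaussian of variance $\eta^2$. The result is uniformly within $C\eta$ of $u$. It satisfies Assumption 3 after a positive affine normalization, because $u$ is concave and not affine. Theorem 2 then bounds the expected utility loss for $u$ by $2C\eta+C_\eta p/n$. Let $\eta\to0$ slowly enough, and convert to certainty equivalents as above. $\square$

### 8.3. Proof of Theorem 3

Let $\theta=\min\{\alpha/(8L^2),\,1/(8KL)\}$.

**Lemma 8.2.** *In the setting of Theorem 1, suppose that $F(\hat q)\ge\max F-1$, as is the case when $\lambda=0$. For any $q$, the numbers $\Delta_i=\bar v(q^Tz_i)-\bar v(\hat q_{-i}^Tz_i)$ satisfy*
$$\sum_i(\Delta_i+2\theta\Delta_i^2)\le2C_1p+2+\sum_ih(q^Tz_i).$$

*Proof.* For $y<y'$, let $l$ be the length of $[y,y']\cap[-K,K]$. Viewing $-v''$ as a measure,
$$v\Big(\frac{y+y'}2\Big)-\frac{v(y)+v(y')}2=\frac12\int_y^{y'}\min\{x-y,\,y'-x\}\,(-v'')(dx)\ge\frac{\alpha l^2}8 .$$
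Moreover, $|\bar v(y)-\bar v(y')|\le Ll$.

Put $\Delta_i'=\bar v(q^Tz_i)-\bar v(\hat q^Tz_i)$. Since $F((q+\hat q)/2)\le F(\hat q)+1$, summing the last display over the observations gives
$$F(\hat q)-F(q)\ge2\theta\sum_i(\Delta_i')^2-2 .$$
Since $\bar v\ge v$, we also have $\sum_i\Delta_i'\le F(q)-F(\hat q)+\sum_ih(q^Tz_i)$. Hence
$$\sum_i\big(\Delta_i'+2\theta(\Delta_i')^2\big)\le2+\sum_ih(q^Tz_i).$$
The map $x\mapsto x+2\theta x^2$ is 2-Lipschitz on $[-2KL,2KL]$, so (3) completes the proof. $\square$

**Lemma 8.3.** *Fix $q$ with $U(q)>-\infty$, and let $H_n=\sum_{i\le n}h(q^TZ_i)$. With probability at least $1-\delta$,*
$$U(q)-U(\bar\pi_n)\le C\,\frac{p+\ln(1/\delta)}n+2\Big(\frac{H_n}n-\mathbb E\big[(h+s/4)(q^TZ)\big]\Big)^+. \tag{10}$$

*Proof.* Sums and products below run over $t=n-n_0+1,\dots,n$. Each such $t$ exceeds $(1-\epsilon)n$. Define
$$\Delta_t=\bar v(q^TZ_t)-\bar v(\hat q_{t-1}^TZ_t),\qquad\mu_t=\mathbb E[\Delta_t\mid Z_1,\dots,Z_{t-1}],\qquad\Pi=\prod_t(1-\theta\Delta_t).$$
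Here $|\theta\Delta_t|\le1/4$. Since $(1-\theta\mu_t)e^{\theta\mu_t}\le1$, successive conditioning on the past gives
$$\mathbb E\Big[\Pi\,\exp\Big(\theta\sum_t\mu_t\Big)\Big]\le1. \tag{11}$$

Let $\mathcal G_t$ be generated by the multiset $\{Z_1,\dots,Z_t\}$ and by $Z_{t+1},\dots,Z_n$. These $\sigma$-fields decrease with $t$. The variable $\Delta_t$ is $\mathcal G_{t-1}$-measurable, and $\Gamma=2C_1p+2+H_n$ is $\mathcal G_n$-measurable.

Given $\mathcal G_t$, the observation $Z_t$ is uniform on the multiset. Lemma 8.2 and the bound $(1-x)^{-1}\le1+x+2x^2$, valid for $x\le1/2$, therefore give
$$\mathbb E[(1-\theta\Delta_t)^{-1}\mid\mathcal G_t]\le1+\theta\Gamma/t\le e^{\theta\Gamma/t}.$$
Conditioning successively on $\mathcal G_{n-n_0+1},\dots,\mathcal G_n$ yields
$$\mathbb E\Big[\Pi^{-1}\exp\Big(-\theta\Gamma\sum_t1/t\Big)\Big]\le1. \tag{12}$$

By (11), (12) and the Cauchy–Schwarz inequality,
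$$\mathbb E\exp\Big(\frac\theta2\sum_t(\mu_t-\Gamma/t)\Big)\le1 .$$
Thus, with probability at least $1-\delta$,
$$\frac1{n_0}\sum_t\mu_t\le\frac{\Gamma}{(1-\epsilon)n}+\frac{2\ln(1/\delta)}{\theta\epsilon n}.$$

By Lemma 8.1 and the concavity of $U$, the left side is at least
$$U(q)+\mathbb E[(h+s/2)(q^TZ)]-U(\bar\pi_n).$$
Finally, (9) and the choice of $\epsilon$ give $(1-\epsilon)(h+s/2)\ge h+s/4$. Since $\epsilon\le1/2$, (10) follows. $\square$

Now fix $q$ with $U(q)\ge U^\star-1/n$. As in Appendix 8.2, it suffices to bound the utility loss.

*Part (b).* By (8) and (E), there are $c_1,\sigma_0>0$ such that $s(y)\ge c_1e^{\sigma_0L|y|}$ for $y\le-K$. Hence $s\ge c_1(e^{\sigma_0h}-1)$ everywhere. Let $\sigma=\min\{\sigma_0,\,c_1\sigma_0^2/4\}$. Comparing power series gives
$$\frac{e^{\sigma h}-1}\sigma\le h+\frac\sigma{\sigma_0^2}\big(e^{\sigma_0h}-1\big)\le h+\frac s4 .$$
It follows that $\mathbb E\,e^{\sigma H_n}\le\exp\big(\sigma n\,\mathbb E[(h+s/4)(q^TZ)]\big)$. So, with probability at least $1-\delta/2$, the last term of (10) is at most $2\ln(2/\delta)/(\sigma n)$. Apply Lemma 8.3 with $\delta/2$.

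*Part (a).* By (9) and Markov's inequality, the last term of (10) is zero with probability at least $1/(4\kappa+1)$. Let $c_0=1/(8\kappa+2)$. Lemma 8.3 with $\delta=c_0$ shows that, for every sample size $n$,
$$\mathbb P\big(U(q)-U(\bar\pi_n)\le Cp/n\big)\ge c_0. \tag{13}$$

Let $J=\lceil\ln(2/\delta)/c_0\rceil$. If $n<2J$, holding cash satisfies the claim. Otherwise, take $J$ disjoint blocks of $\lfloor n/(2J)\rfloor$ observations, and compute the averaged policy on each. Call the results $\pi_1,\dots,\pi_J$. By (13), with probability at least $1-\delta/2$, the best of them has utility at least $U(q)-CpJ/n$.

On the unused observations, of which there are at least $n/2$, compute the averaged policy for the new feature vector $(\pi_1(X),\dots,\pi_J(X))$. This policy is $\tilde\pi$. Conditionally on the blocks, the new features still satisfy Assumption 2.

Apply Lemma 8.3 with $\delta/2$, taking as comparator the coordinate vector of the best $\pi_j$. Its returns lie in $[-M,M]$, where $h=0$, so the last term of (10) vanishes. The additional loss is at most $C(J+\ln(2/\delta))/n$. Since $J\le C\ln(1/\delta)$, the claim follows. $\square$

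### 8.4. Running time

Let $q_0$ maximize $F$ on at most $n+1$ observations, and let $y_i=\min\{q_0^Tz_i,K\}$. Since $F(q_0)\ge0$, we have $|y_i|\le(n+1)K$. Every point of the polyhedron $\{q:q^Tz_i\ge y_i\text{ for all }i\}$ maximizes $F$. By Cramer's rule, this polyhedron contains a point of norm at most $2^{\mathrm{poly}(n,p,B)}$.

A single value $\lambda=2^{-\mathrm{poly}(n,p,B)}$ therefore ensures that $F(\hat q)\ge\max F-1$ on all such samples. With this $\lambda$, inequality (3) and Lemma 8.2 hold unchanged, and (4) loses at most $1/(n+1)$.

The objective is now strongly concave. In polynomial time, the ellipsoid method finds $\tilde q$ with $L|(\tilde q-\hat q)^Tz|\le1/n$ for every possible data vector $z$. By Lemma 8.1, the policy $[\tilde q^Tx]_M$ has utility at least $\mathbb E[\bar v(\hat q^TZ)\mid\hat q]-1/n$, where $Z$ is a fresh draw. Apart from the position limit, this is the only property of the policies that the proofs use.

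### 8.5. Proof of Theorem 4

Let $X$ be uniform on the $p$ coordinate vectors. At the $j$-th vector, let $R=\pm1$ have mean $\tau\omega_j$, where $\omega\in\{\pm1\}^p$ and $\tau=\frac14\min\{1,\sqrt{p/n}\}$. Taylor's theorem gives $U^\star\ge c_2\tau^2$ for some $c_2>0$.

Call a position $a$ at the $j$-th vector *wrong* if $\omega_ja\le0$. A wrong position has nonpositive expected utility. So a policy with a fraction $\phi$ of wrong positions has utility at most $(1-\phi)U^\star$. Since $u'\le1$ on $[0,\infty)$, it loses at least $\phi U^\star$ in certainty equivalent.

Sign vectors that differ in one coordinate give sample laws with Kullback–Leibler divergence at most $3n\tau^2/p\le3/16$. By Pinsker's inequality and averaging over $\omega$, some $\omega$ has $\mathbb E\phi\ge1/4$. For this $\omega$, we also have $\mathbb P(\phi\ge1/8)\ge1/8>\delta$. This gives both bounds in terms of $p/n$.

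For the term $\ln(1/\delta)/n$, use only the first coordinate vector and take
$$\tau^2=\min\{1/16,\ \ln(1/(8\delta))/(3n)\}.$$
By the Bretagnolle–Huber inequality, one of the two signs leads to a wrong position with probability at least $\frac14e^{-3n\tau^2}\ge2\delta$. Taking the larger of the two lower bounds proves the claim. $\square$

### 8.6. Proof of Theorem 5

Let $\psi(t)=\ln(1-u(-t))$ for $t\ge0$. This function is nonnegative and nondecreasing. Since (E) fails, $\liminf_{t\to\infty}\psi(t)/t=0$.

For $x\in\{\pm1\}^k$, write $\chi_S(x)=\prod_{j\in S}x_j$, and let $\chi$ be the product of all $k$ coordinates. For a polynomial $P$ and uniform $x$, define
$$\operatorname{cost}(P)=\mathbb E\big[(1+\psi(|P(x)|))\,\mathbf 1\{P(x)\ne\chi(x)\}\big].$$

**Lemma 8.4.** *For all $\rho,\eta>0$ there is an integer $b$ with the following property. For every large $k$, some signed sum $P$ of at most $b$ monomials, each of degree at most $\rho k$, has $\operatorname{cost}(P)\le\eta$.*

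*Proof.* For $\rho=1$, take $P=\chi$. It suffices to pass from $\rho$ to $3\rho/4$. So let $P$ have at most $b$ monomials, degree at most $\rho k$, and cost at most $\eta/2$.

Choose $t\ge2b$ with $2b^2(1+\psi(t))/t\le\eta/2$. Then choose an integer $d\ge1$ with $t/2<b2^d\le t$. These choices do not depend on $k$, and
$$b2^{-d}\big(1+\psi(b2^d)\big)\le\eta/2. \tag{14}$$

Consider a monomial $\chi_S$ of $P$ with $|S|>3\rho k/4$. Label the elements of $S$ by vectors of $\mathbb F_2^d$, as evenly as possible. For $a\in\mathbb F_2^d$, let $S(a)$ consist of the elements whose label has inner product one with $a$. For $a\ne0$ and large $k$,
$$|S(a)|\ge|S|/2-2^{d-1}\ge|S|/4 .$$

For fixed $x$, the map $a\mapsto\chi_{S(a)}(x)$ is a character of $\mathbb F_2^d$. Hence $D_S=\sum_a\chi_{S(a)}$ takes only the values $0$ and $2^d$. Its mean is one, so it is nonzero with probability $2^{-d}$.

Replace each such monomial $\chi_S$ by
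$$\chi_S(1-D_S)=-\sum_{a\ne0}\chi_{S\setminus S(a)} .$$
The resulting polynomial $P'$ has degree at most $3\rho k/4$. It has at most $b2^d$ monomials, so $|P'|\le b2^d$. It differs from $P$ with probability at most $b2^{-d}$. By (14), $\operatorname{cost}(P')\le\eta$. $\square$

Suppose that a polynomial-time rule satisfies (5). Put
$$\eta=\min\{g/(16M),\,c/3\},\qquad\rho=c_*/(3A).$$
Choose $k\ge1/\rho$ for which Assumption 4 applies and Lemma 8.4 provides a polynomial $P$. Let $r=\lceil\rho k\rceil$, $p=2^kN^r$ and $n=p^A$. Then $2n\le N^{c_*k}$ for large $N$.

*The encoding.* Given a sample $(i_1,\dots,i_k,Y)$, draw independent fair signs $\sigma_1,\dots,\sigma_k$, and set $R=Y\prod_j\sigma_j$.

The vector $X$ has one coordinate for each set $S\subseteq\{1,\dots,k\}$ with $|S|\le r$ and each possible tuple of indices in the positions of $S$. This coordinate equals $\prod_{j\in S}\sigma_j$ if the tuple is $(i_j)_{j\in S}$, and it is zero otherwise. Pad $X$ with zeros to dimension $p$.

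In the planted case, fix $\zeta$ and let $Q$ be the law of one encoded sample. The vector $x=(\sigma_j\zeta_{i_j})_{j\le k}$ is uniform on $\{\pm1\}^k$. The return $R$ equals $\chi(x)$, flipped with probability $1/4$. Moreover, $P(x)$ is a linear function of $X$, with coefficients depending on $\zeta$.

*A nearby market.* Let $w(x)=1$ if $P(x)=\chi(x)$, and let $w(x)=e^{-\psi(|P(x)|)}$ otherwise. Define $Q'$ by $dQ'/dQ=w/\mathbb E_Qw$. This leaves the conditional law of $R$ given the indices and signs unchanged, so $Q'$ satisfies Assumptions 1 and 2.

Since $\operatorname{cost}(P)\le\eta$ and $\mathbb E_Qw\le1$,
$$\mathrm{KL}(Q\,\|\,Q')\le\eta,\qquad\mathrm{TV}(Q,Q')\le\eta .$$

Let $a_0$ attain the maximum that defines $g$, and consider the linear policy $a_0P(x)$. Where $P=\chi$, its conditional expected utility is $g$. Elsewhere, $w\,u(a_0PR)\ge w\,u(-|P|)\ge-1$. Under $Q'$ we therefore have
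$$\mathrm{CE}^\star\ge U^\star\ge(1-\eta)g-\eta\ge3g/4 .$$

*Change of measure.* Let $\mathcal B$ be the event that the rule's output has certainty equivalent below $g/4$ in the market $Q'$. By (5), $Q'^{\otimes n}(\mathcal B)\le e^{-cn}$. Thus
$$Q^{\otimes n}(\mathcal B)\le Q^{\otimes n}\Big(\ln\frac{dQ^{\otimes n}}{dQ'^{\otimes n}}>2\eta n\Big)+e^{2\eta n-cn}.$$
The log-likelihood ratio is a sum of independent bounded variables with mean at most $\eta$. Their law depends on neither $N$ nor $\zeta$. Both terms therefore tend to zero, uniformly in $\zeta$.

*The test.* Run the rule on $n$ encoded samples, and replace its output $\pi$ by $[\pi]_M$. By (1), this does not lower its certainty equivalent under $Q'$.

Outside $\mathcal B$, Jensen's inequality shows that the mean return of $[\pi]_M$ under $Q'$ is at least $g/4$. Its mean return under $Q$ is then at least $g/4-2M\eta\ge g/8$. In the null case, its mean return is zero.

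These returns are bounded by $M$. Their average over $n$ fresh samples therefore distinguishes the two cases with error tending to zero. The whole procedure takes time polynomial in $N$ and uses at most $N^{c_*k}$ samples, which contradicts Assumption 4. $\square$
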